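# Greed Is Better: The Limits of Convex Programming for Identifying Sparse Signals in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tropp proposed sparse combinations of atoms as codewords for the Gaussian channel, with convex relaxation as the decoder. This article shows that, for Gaussian dictionaries, the scheme cannot approach capacity and that a better relaxation will not rescue it. The results cover every linear or semidefinite relaxation of size up to $\exp(d/\log^4 d)$, where $d$ is the block length. The relaxation may depend on the dictionary in any way.**

**For an isotropic dictionary and coefficients of equal magnitude, the threshold rate is exactly $\mathrm{SNR}/(2+2\,\mathrm{SNR})$ nats. Below it, the $\ell_1$ penalty succeeds. Above it, no relaxation estimates the signal better than a multiple of the observation does. Power allocation and spatial coupling do not close the gap to capacity. Moreover, at every rate between the threshold and capacity, there is a code that defeats all these relaxations and that a greedy algorithm decodes in one pass.**

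***Index Terms*— Channel capacity, convex relaxation, extension complexity, greedy algorithms, linear regression, semidefinite programming, sparse superposition codes**

## I. Introduction

Convex relaxation and greedy pursuit are the two standard ways to identify a sparse signal in noise. Tropp [1] established guarantees for the first and observed how closely they match those for the second. He also proposed convex relaxation as a channel decoder. His article leads to three questions:

1) Can a stronger relaxation improve on the $\ell_1$ penalty?
2) Can a convex relaxation decode at rates near capacity?
3) Can convex relaxation do whatever greedy pursuit can do?

For Gaussian dictionaries, and in the sense made precise below, we answer all three in the negative. No complexity hypothesis is used.

### A. The Model Problem

The dictionary $\Phi$ contains $N=mM$ atoms in $\mathbb R^d$, arranged in $m$ sections of size $M$. The atoms are independent, and those in section $\ell$ have distribution $\mathcal N(0,\Sigma_\ell)$, where $\operatorname{tr}\Sigma_\ell=1$. The dictionary is *isotropic* if every $\Sigma_\ell=I/d$.

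We draw one atom $\varphi_\ell$ from each section, uniformly and independently, and we observe
$$s=x+\nu,\qquad x=\Phi c=\sum\nolimits_{\ell=1}^m a_\ell\,\varphi_\ell,\qquad \nu\sim\mathcal N(0,\sigma^2I).\tag{1}$$
The magnitudes $a_\ell\ge0$ are known. We choose units so that
$$\sum\nolimits_\ell a_\ell^2=Pd,\qquad \sigma^2=1-P,\qquad P=\frac{\mathrm{SNR}}{1+\mathrm{SNR}}.$$
The codebook of [1], which consists of all signed $m$-term sums, reduces to this model (Section V-B).

Throughout, $P\in(0,1)$ is fixed, $d$ and $m$ tend to infinity, and
$$\frac{m\log M}{d}\to R\in(0,\infty),\qquad \frac{\log M}{\log\log d}\to\infty,\qquad \|\Sigma_\ell\|_{\rm op}\le\frac{\log\log d}{d}.\tag{2}$$
The number $R$ is the *rate*. The second condition admits every polynomial size $N=d^{1+\alpha}$ with $\alpha>0$. The third admits every fixed pattern of spatial coupling.

### B. Convex Relaxation

We study all programs of the form
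$$\min_{b\in\mathbb R^N}\ F(b)-\langle s,\Phi b\rangle,\tag{CONVEX}$$
where $F$ is a proper convex function that may depend on everything except $c$ and $\nu$. The choice $F(b)=\frac12\|\Phi b\|^2+\gamma\|b\|_1$ gives the $\ell_1$ penalty method of [1]. Other choices give penalized least squares with any convex penalty, projection onto any convex set, and the sum-of-squares relaxations of subset selection.

The program has *size* $r$ if the epigraph of $F$ can be described by one $r\times r$ semidefinite constraint, together with any number of linear equations and auxiliary variables. A linear program with $r$ inequalities has size $r$. We call the program *small* if
$$r\le \exp(d/\log^4 d).$$
We do not charge for the time needed to construct it.

The $\ell_1$ penalty has size $O(N)$. Exhaustive least squares is a linear program with one variable per codeword, so it has size $e^{(R+o(1))d}$.

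### C. Contributions

The estimate $Ps$ makes no use of sparsity, and its mean squared error is $P\sigma^2d$. Our main result, Theorem 11, gives conditions under which no small program does better. Its consequences follow.

- **The $\ell_1$ penalty is an optimal relaxation.** For an isotropic dictionary and equal magnitudes, it succeeds when $R<P/2$. When $R>P/2$, no small program improves on $Ps$ (Corollary 12).
- **Capacity is out of reach.** Whatever the magnitudes and covariances, small programs fail at all rates within a fixed distance of the capacity $\mathsf C=\frac12\log(1+\mathrm{SNR})$ (Corollary 13).
- **Greed can beat every relaxation.** For each $R\in(P/2,\mathsf C)$, there is a code that greedy pursuit decodes with $O(Nd)$ operations, while no small program improves on $Ps$ (Corollary 14).

The threshold $P/2$ never exceeds one half, whereas $\mathsf C$ grows without bound.

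### D. Channel Coding

Barron and Joseph developed (1) into the theory of sparse superposition codes. These codes reach capacity under exhaustive least squares [3], and under iterative decoders when the magnitudes decay exponentially [4], [5]. Spatial coupling offers another route [6]. Barron and Joseph noted that $\ell_1$ methods work up to rate $P/2$, and they left open whether convex projection can reach capacity [2]. Corollary 13 answers this question for the estimate that the convex program produces.

### E. Outline

Section II collects background. Section III shows that a convex set with a small description is controlled by a polynomial of low degree. Section IV shows that these polynomials cannot distinguish faint sparse signals from noise. Section V presents the main theorem and its applications. Section VI discusses earlier work and limitations. The appendices contain supporting proofs.

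## II. Background

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm tr}$ is the trace norm. The vector $g$ is standard Gaussian, and $\|f\|_{L^q}=(\mathbb E\|f(g)\|^q)^{1/q}$. The letter $C$ denotes constants, with dependence shown by subscripts.

We often consider a family of events, one for each program or set. The family is *negligible* if a single function of $\Phi$, whose expectation tends to zero, bounds the conditional probability of every member given $\Phi$. A member selected after inspecting $\Phi$ therefore has probability $o(1)$.

### B. Shadows

A *shadow of size $r$* is a set of the form
$$A=\{y:\ (y,Z)\in\mathcal L\ \text{ for some } r\times r \text{ matrix } Z\succeq0\},$$
where $\mathcal L$ is an affine subspace. Thus a program has size $r$ when the epigraph of $F$ is such a shadow.

Affine images and preimages do not increase the size. Sizes add under intersections and Minkowski sums. Balls in $\mathbb R^d$ and the epigraph of $\|\cdot\|^2$ have size $d+1$.

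The following result is a version of the factorization theorem of [7], with a rescaling as in [8]. Appendix I contains a proof.

*Proposition 1:* Let $A$ be a nonempty shadow of size $r$.

- The affine functions that are nonnegative on $A$ form a shadow of size $r+1$.
- Suppose that $A$ lies in the centered ball of radius $\Delta$, and let $h_A$ be its support function. There are positive semidefinite matrices $V(y)$, Borel in $y\in A$, and $U_v$, for unit vectors $v$, such that
$$h_A(v)-\langle v,y\rangle=\operatorname{tr}(U_vV(y)),\qquad \operatorname{tr}V(y)\le1,\qquad \operatorname{tr}U_v\le2(r+1)\Delta.$$

### C. Hermite Expansions

Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and let $\Pi_n$ project onto those of degree $n$. The Ornstein–Uhlenbeck semigroup [9] is
$$T_\tau f(y)=\mathbb E f\big(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,g\big),\qquad T_\tau=\sum\nolimits_n e^{-n\tau}\Pi_n.$$
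Recall that $\|\nabla f\|_{L^2}^2=\sum_n n\|\Pi_nf\|_{L^2}^2$.

We need a Gaussian form of the heat smoothing estimates in [10]. It is also proved in Appendix I.

*Proposition 2:* Fix $\eta\in(0,1]$ and $q\in\{4,8\}$. For each $K$, there is a real linear combination $\mathcal T$ of $\Pi_0,\dots,\Pi_K$ such that
$$\|(T_\eta-\mathcal T)f\|_{L^q}\le e^{-K/C_\eta}\|f\|_{L^q}$$
for every $f$ with values in a Hilbert space.

## III. Fundamental Lemmata

This section proves that a positive semidefinite function, after slight smoothing, is exponentially close to a polynomial square. We then apply this fact to the matrices $V(y)$ from Proposition 1.

### A. Splitting a Factor

A *factor* is a Borel function $B$ on $\mathbb R^d$ whose values are matrices with finitely many rows and at most countably many columns. We require that $\|B\|_{\sup}=\sup_y\|B(y)\|_{\rm op}$ be finite. Its smoothness is measured by
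$$W_\lambda(B)=\sum\nolimits_n(1+\lambda)^n\|\Pi_nB\|_{L^2}^2,\qquad\lambda\ge0.$$

Fix a time $\tau>0$, put $\kappa=1-e^{-2\tau}$, and define
$$B_\alpha(y)=\mathbb E\big[B(e^{-\tau}y+\sqrt\kappa\,g)\,H_\alpha(g)\big].$$
Form $B^{(j)}$ by placing the blocks with $|\alpha|=j$ side by side. Define $B^{\le J}$ and $B^{>J}$ in the same way.

*Lemma 3 (Splitting):* For every $J$,
$$T_\tau(BB^T)=B^{\le J}(B^{\le J})^T+B^{>J}(B^{>J})^T,$$
and neither new factor has a larger supremum norm than $B$. Furthermore,
$$\|\Pi_{n-j}B^{(j)}\|_{L^2}^2=\tbinom nj\kappa^j(1-\kappa)^{n-j}\|\Pi_nB\|_{L^2}^2.\tag{3}$$
Consequently, for $z>0$,
$$\sum\nolimits_j z^jW_{\lambda'}(B^{(j)})=W_\lambda(B)\quad\text{when}\quad\lambda=(1-\kappa)\lambda'+\kappa(z-1).\tag{4}$$

*Proof:* The first claim is Parseval's identity in the variable $g$. Let $\widehat B(\beta)$ denote the Hermite coefficients of $B$. The addition formula for Hermite polynomials gives
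$$B_\alpha=\kappa^{|\alpha|/2}\sum\nolimits_{\beta\ge\alpha}\tbinom\beta\alpha^{1/2}e^{-\tau|\beta-\alpha|}\,\widehat B(\beta)\,H_{\beta-\alpha}.\tag{5}$$
Since $\sum_{|\alpha|=j}\binom\beta\alpha=\binom{|\beta|}j$, we obtain (3). The binomial theorem then yields (4). ∎

### B. The Cost of a Factorization

Say that $V$ has *$\lambda$-cost at most $t$* if it is a finite sum $V=\sum_iB_iB_i^T$ with
$$\sum\nolimits_i\|B_i\|_{\sup}\,W_\lambda(B_i)^{1/2}\le t.$$
Cost is homogeneous, subadditive, and increasing in $\lambda$. Lemma 3 with $z=1$ shows that the semigroup never raises it. The $0$-cost bounds $\|V\|_{L^2}$.

Let $\mathcal P(\tau,\lambda,a,b)$ denote the following statement.

> If $V$ has $0$-cost at most one, then $T_\tau V=S+V'$, where $S$ has $\lambda$-cost at most $e^b$ and $V'$ has $0$-cost at most $\frac12e^{-a}$.

The statement remains true when $\tau$ increases.

*Lemma 4:* The statement $\mathcal P(4\lambda,\lambda,1,2^{15})$ holds for $0<\lambda\le\frac14$.

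*Proof:* It suffices to treat $V=BB^T$ with $\|B\|_{\sup}=1$ and to measure costs relative to $\sqrt\mu$, where $\mu=\|B\|_{L^2}^2$. Choose $\tau$ so that $\kappa=2\lambda$. Then $\tau\le2\lambda$.

The function $X=T_\tau V$ satisfies $0\preceq X\preceq I$ and $\mathbb E\operatorname{tr}X(g)=\mu$. Moreover,
$$\|\nabla X\|_{L^2}^2\le\max_n\,n(1-\kappa)^n\,\|V\|_{L^2}^2\le\mu/\kappa.$$

Put $\varepsilon=2^{-8}$ and $D=X(X+\varepsilon I)^{-1/2}$. The difference $X-D^2=\varepsilon X(X+\varepsilon I)^{-1}$ is positive semidefinite, and it lies below both $\varepsilon I$ and $X$. Its $0$-cost is therefore at most $\sqrt{\varepsilon\mu}$.

The function $t\mapsto t/\sqrt{t+\varepsilon}$ has Lipschitz constant $\varepsilon^{-1/2}$ on $[0,\infty)$. The induced matrix function has the same constant in the Frobenius norm. Hence $\|\nabla D\|_{L^2}^2\le\mu/(\varepsilon\kappa)$.

Split $D$ at time $\tau$ with $J=\varepsilon^{-2}$. By (3),
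$$\sum\nolimits_j j\,\|D^{(j)}\|_{L^2}^2=\kappa\|\nabla D\|_{L^2}^2\le\mu/\varepsilon,$$
so $\|D^{>J}\|_{L^2}^2\le\varepsilon\mu$. Identity (4) with $z=\frac12$ gives $W_{\kappa/2}(D^{\le J})\le2^JW_0(D)\le2^J\mu$.

Take $S=D^{\le J}(D^{\le J})^T$. The rest of $T_{2\tau}V$ has $0$-cost at most $2\sqrt{\varepsilon\mu}=\sqrt\mu/8$. ∎

*Lemma 5 (Doubling):* Suppose that $L\ge3$, $L\lambda\le\frac12$, $a\ge1$, and $b\ge0$. Then $\mathcal P(\tau,\lambda,a,b)$ implies
$$\mathcal P\big(2\tau+L\lambda,\ 2\lambda,\ 2a,\ \tfrac{2L}{L-1}\,b+11a\big).$$

*Proof:* Apply the hypothesis to $V$ and then to the remainder. We obtain $T_{2\tau}V=S+V'$, where $S$ has $\lambda$-cost at most $2e^b$ and $V'$ has $0$-cost at most $\frac14e^{-2a}$.

Split each factor $B$ of $S$ with $\kappa=L\lambda$, which takes time at most $L\lambda$. Identity (4) with $z=1+1/L$ and with $z=1-1/L$ gives
$$W_0(B^{>J})\le e^{-J/(L+1)}W_\lambda(B),\qquad W_{2\lambda}(B^{\le J})\le e^{J/(L-1)}W_\lambda(B).$$
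Choose $J=2(L+1)(b+2a+3)$. The factors $B^{>J}$ contribute $0$-cost at most $2e^{-2a-3}\le\frac14e^{-2a}$, and we move them to the remainder. For the other factors, the logarithm of the $2\lambda$-cost is at most
$$1+b+\tfrac{L+1}{L-1}(b+2a+3)\le\tfrac{2L}{L-1}\,b+11a.\qquad∎$$

### C. Polynomial Factors

*Theorem 6:* Fix $\eta\in(0,1]$ and $k\ge2$. Let $V$ be a Borel function on $\mathbb R^d$ whose values are positive semidefinite with trace at most one. There is a matrix polynomial $Q$ of degree at most $C_\eta k\log^3k$ such that
$$\|T_\eta V-QQ^T\|_{L^4}\le e^{-k}.$$

*Proof:* Choose $n$ with $4k\le2^n<8k$, and put $L=n+1$. Start from Lemma 4 with a parameter $\lambda_0$, and apply Lemma 5 a total of $n$ times. After $i$ steps,
$$\lambda_i=2^i\lambda_0,\quad a_i=2^i,\quad\tau_i=(4+iL/2)\lambda_i,\quad\frac{b_{i+1}}{a_{i+1}}=\Big(1+\frac1n\Big)\frac{b_i}{a_i}+\frac{11}2.$$
Select $\lambda_0$ so that $\tau_n=\eta/3$. Then $L\lambda_i\le\frac12$ at every step. We also have $\lambda_n\ge\eta/(Cn^2)$ and $b_n\le Cnk$.

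The factor $V^{1/2}$ shows that $V$ has $0$-cost at most one. Thus $T_{\eta/3}V=S+V'$, as in $\mathcal P(\tau_n,\lambda_n,a_n,b_n)$.

Split the factors of $S$ at time $2\eta/3$, with
$$J=\lceil4(a_n+b_n)/\lambda_n\rceil\le C_\eta k\log^3k.$$
By (4) with $\lambda'=0$, the parts above $J$ have $0$-cost at most $e^{b_n}(1+\lambda_n)^{-J/2}\le e^{-a_n}$. Join the factors of $S$ into a single factor $B$, and put $D=B^{\le J}$. Then
$$\|T_\eta V-DD^T\|_{L^2}\le2e^{-4k}.$$
This difference is positive semidefinite with trace at most one, so its $L^4$ norm is at most $2e^{-2k}$.

Formula (5) shows that $D=T_{\eta/3}\widetilde D$, where $\widetilde D$ is obtained by splitting $B$ at time $\eta/3$ and multiplying the $j$-th part, for $j\le J$, by $(1+e^{-2\eta/3})^{j/2}$. Since $\operatorname{tr}S\le1$, we have $\|\widetilde D(y)\|\le2^{J/2}$ everywhere.

Proposition 2 now supplies a polynomial $Q$ of degree $C_\eta(J+k)$ with $\|Q-D\|_{L^8}\le e^{-2k}$. Since $\|D(y)\|\le1$, it follows that $\|QQ^T-DD^T\|_{L^4}\le3e^{-2k}$. The total error is at most $5e^{-2k}\le e^{-k}$. ∎

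### D. The Witness Lemma

For the rest of the article, set
$$k=\lceil d/\log^4d\rceil.$$
Call a shadow $A\subset\mathbb R^d$ *admissible* if its size is at most $e^{3k}$ and $\operatorname{Prob}\{g\in A\}\ge\frac13$.

*Lemma 7 (Witness):* Fix $\eta\in(0,1]$, and let $d$ be large. For each admissible $A$, there is a nonnegative polynomial $p$ of degree at most $C_\eta d/\log d$ such that $\|p\|_{L^2}\le e^{-5k}$ and
$$\operatorname{dist}(e^{-\eta}y,A)\le\eta\sqrt d+\sqrt{p(y)}\qquad\text{for every }y\in\mathbb R^d.$$

*Proof:* Add a ball of radius $\eta\sqrt d$ to $A$, and intersect with the centered ball of radius $2\sqrt d$. The resulting shadow $A'$ has size at most $e^{4k}-1$. Gaussian concentration shows that $\operatorname{Prob}\{g\notin A'\}\le e^{-d/C_\eta}$.

Apply Proposition 1 to $A'$, and extend $V$ by zero. For all $y$ and all unit $v$,
$$\mathbf 1_{A'}(y)\,\big(h_{A'}(v)-\langle v,y\rangle\big)=\operatorname{tr}(U_vV(y)).\tag{6}$$
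Take $Q$ from Theorem 6 and $\mathcal T$ from Proposition 2 with $q=4$, each with error $e^{-10k}$. Define the polynomials
$$e_0=\mathcal T\mathbf 1_{A'}-1,\qquad e_1=\mathcal T(y\mathbf 1_{A'})-e^{-\eta}y,\qquad e_2=\mathcal TV-QQ^T.$$
Each has degree at most $C_\eta d/\log d$ and $L^4$ norm at most $C\sqrt d\,e^{-10k}$.

Apply $\mathcal T$ to (6), and discard the nonnegative term $\operatorname{tr}(U_vQQ^T)$. At every point $y$,
$$\langle v,e^{-\eta}y\rangle-h_{A'}(v)\le2\sqrt d\,|e_0|+\|e_1\|+4\sqrt d\,e^{4k}\|e_2\|.$$
Maximizing over $v$ shows that the right-hand side bounds $\operatorname{dist}(e^{-\eta}y,A')$. Let $p$ be three times the sum of the squares of its three terms. Then $\|p\|_{L^2}\le Cd^2e^{-12k}\le e^{-5k}$. ∎

## IV. Faint Signals Resemble Noise

Consider a random vector
$$y=G\sum\nolimits_\ell t_\ell\,\varphi_\ell+\nu',\tag{7}$$
where $G$ is a fixed matrix with $\|G\|_{\rm op}\le1$ and $\nu'$ is an independent centered Gaussian vector. We call $y$ *quiet* if $t_\ell^2\le2\log M$ for all $\ell$ and the covariance of $y$ is the identity.

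When we average over the dictionary, a quiet vector is standard Gaussian. Given the dictionary, it may be far from Gaussian, and it may even determine the codeword. Small shadows cannot exploit this difference.

*Theorem 8:* Let $y$ be quiet, and fix $\delta>0$. As $A$ ranges over admissible shadows, the events $\{\operatorname{dist}(y,A)>\delta\sqrt d\}$ are negligible.

### A. A Second Moment Bound

The next lemma uses a conditioned low-degree calculation, a device that was applied to sparse regression in [11].

*Lemma 9:* Fix $\theta\in(0,\frac14)$, and let $K=O(d/\log d)$. Suppose that $y$ is quiet, with $t_\ell^2\le2(1-4\theta)\log M$ for all $\ell$. As $p$ ranges over nonnegative polynomials of degree at most $K$ with $\|p\|_{L^2}\le e^{-5k}$, the events $\{p(y)\ge1\}$ are negligible.

*Proof:* Put $n_0=\theta d/(2\log M\log\log d)$. For a set $S$ of at most $n_0$ sections, define $\Xi_S=\sum_{\ell\in S}t_\ell^2G\Sigma_\ell G^T$. Then
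$$\Xi_S\preceq\theta I,\qquad\operatorname{tr}\Xi_S\le2(1-4\theta)|S|\log M.$$
Given the selected atoms $\varphi_S=(\varphi_\ell)_{\ell\in S}$, the vector $y$ is Gaussian with covariance $I-\Xi_S$. Let $L_S$ be the ratio of this conditional density to the standard density, evaluated at $y$.

Along an eigenvector of $\Xi_S$ with eigenvalue $\xi$, the logarithm of the ratio is $-\frac12\log(1-\xi)+\frac12(g_1^2-g_2^2)$. Here $g_1$ and $g_2$ are standard normal with correlation $\sqrt{1-\xi}$. Therefore,
$$\mathbb EL_S^\theta=\det(I-\Xi_S)^{-\theta/2}\det(I-\theta^2\Xi_S)^{-1/2}\le\exp\Big\{\frac{\theta(1+\theta)}{2(1-\theta)}\operatorname{tr}\Xi_S\Big\}\le M^{\theta(1-2\theta)|S|}.$$

Let $\mathcal E$ be the event that $L_S\le e^kM^{(1-\theta)|S|}$ whenever $|S|\le n_0$. Markov's inequality gives
$$\operatorname{Prob}(\mathcal E^c)\le e^{-\theta k}(1+M^{-\theta^2})^m\to0,$$
because (2) implies that $mM^{-\theta^2}=o(k)$.

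Next, define
$$Z=\sum\nolimits_{|\alpha|\le K}\big(\mathbb E[\mathbf 1_{\mathcal E}H_\alpha(y)\mid\Phi]\big)^2.$$
To compute $\mathbb EZ$, use two independent transmissions with the same dictionary. Let $S$ be the set of sections where they select the same atom. A given set occurs with probability at most $M^{-|S|}$. Given the shared atoms, the transmissions are independent and identically distributed. Hence
$$\mathbb EZ\le\sum\nolimits_SM^{-|S|}Z_S,\qquad Z_S=\mathbb E\sum\nolimits_{|\alpha|\le K}\big(\mathbb E[\mathbf 1_{\mathcal E}H_\alpha(y)\mid\varphi_S]\big)^2.$$

Suppose that $|S|\le n_0$. The conditional law of $y$, restricted to $\mathcal E$, has mass at most one and Gaussian density ratio at most $e^kM^{(1-\theta)|S|}$. By Bessel's inequality, the latter number bounds $Z_S$.

For larger $S$, Jensen's inequality gives $Z_S\le\binom{d+K}K$, since $y$ is marginally standard Gaussian. Altogether,
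$$\mathbb EZ\le e^k(1+M^{-\theta})^m+2^mM^{-n_0}\tbinom{d+K}K.$$
The last term tends to zero. Indeed, $n_0\log M=\theta d/(2\log\log d)$, while $m$ and $\log\binom{d+K}K$ are both $o(d/\log\log d)$. Thus $\mathbb EZ\le e^{2k}$ for large $d$.

Finally, expand $p$ in Hermite polynomials and use the Cauchy–Schwarz inequality:
$$\operatorname{Prob}\{p(y)\ge1\mid\Phi\}\le\operatorname{Prob}(\mathcal E^c\mid\Phi)+e^{-5k}\sqrt Z.$$
The right-hand side does not depend on $p$, and its expectation tends to zero. ∎

*Proof of Theorem 8:* Let $y_\theta=\sqrt{1-4\theta}\,y+2\sqrt\theta\,g$, where $g$ is independent of everything else. Apply Lemma 9 to $y_\theta$ and to the witness for $A$ with $\eta=\theta$. Outside negligible events,
$$\operatorname{dist}(y,A)\le\|y-e^{-\theta}y_\theta\|+\theta\sqrt d+1\le C\sqrt{\theta d}.$$
Choose $\theta$ small. ∎

### B. Optimal Values

*Corollary 10:* Fix $D,\delta>0$, and let $y$ be quiet. Consider all finite functions
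$$h(z)=\sup\nolimits_{(u,q)\in\mathcal K}\ \langle u,z\rangle-q,$$
where $\mathcal K\subset\mathbb R^d\times\mathbb R$ is a shadow of size at most $e^{2k}$ on which $\|u\|\le D\sqrt d$. Let $w$ be a median of $h(g)$. The events $\{|h(y)-w|>\delta d\}$ are negligible.

*Proof:* The function $h$ has Lipschitz constant $D\sqrt d$. By Proposition 1, the set $\{h\le w\}$ is an admissible shadow. Theorem 8 gives the upper bound on $h(y)$.

For the lower bound, fix a small $\varepsilon>0$. Let $A$ be the set of $z$ for which some $(u,q)\in\mathcal K$ satisfies
$$\|z-\varepsilon u\|^2+2\varepsilon q\le d-2\varepsilon w+(D^2+3)\varepsilon^2d.$$
The left-hand side equals $\|z\|^2-2\varepsilon(\langle u,z\rangle-q)+\varepsilon^2\|u\|^2$. Thus $A$ contains every $z$ with $h(z)\ge w$ and $\|z\|^2\le(1+\varepsilon^2)d$, so $A$ is admissible. The same identity shows that each $z\in A$ satisfies
$$h(z)\ge w+\frac{\|z\|^2-d}{2\varepsilon}-\tfrac12(D^2+3)\varepsilon d.$$

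Outside negligible events, $\|y\|\ge(1-\varepsilon^2)\sqrt d$ and $y$ lies within $\varepsilon^2\sqrt d$ of a point of $A$. Then $h(y)\ge w-C_D\,\varepsilon d$. ∎

## V. The Limits of Convex Relaxation

### A. Performance of (CONVEX)

The main theorem has two hypotheses. Let $\Gamma=\sigma^2I+\sum_\ell a_\ell^2\Sigma_\ell$ be the covariance of $s$. The model is *white* if
$$\|\Gamma-I\|_{\rm tr}=o(d).$$
Every isotropic model is white.

Next, let $\pi(\varepsilon)d$ be the total energy $\sum a_\ell^2$ of the sections with $a_\ell>(1-\varepsilon)\sqrt{2\log M}$. The model is *faint* if
$$\lim_{\varepsilon\downarrow0}\ \limsup_{d\to\infty}\ \pi(\varepsilon)=0.$$
The level $\sqrt{2\log M}$ is the largest correlation that we expect between $s$ and the incorrect atoms of a section.

*Theorem 11:* Suppose that the model is white and faint. Fix $D,\delta>0$. As (CONVEX) ranges over small programs, both of the following families of events are negligible.

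- Some minimizer $b_\star$ satisfies $\|\Phi b_\star\|\le D\sqrt d$ and $\langle\Phi b_\star,\ x-Ps\rangle\ge\delta d$.
- Some minimizer $b_\star$ satisfies $\|\Phi b_\star-x\|^2\le(1-\delta)P\sigma^2d$.

The vector $x-Ps$ is the part of the signal that linear estimation misses. The theorem says that a small program recovers none of it. The proof appears in Section V-E.

### B. Example: Coefficients of Equal Magnitude

Let the dictionary be isotropic, and use the codebook of [1]. That is, $c$ is uniform among the $2^m\binom Nm$ vectors whose $m$ nonzero entries equal $\pm a$, where $a^2=Pd/m$. This code has rate $R$.

*Corollary 12:* In this setting, the following statements hold.

- Suppose that $R<P/2$, and fix $\theta\in(\sqrt{2R/P},1)$. The $\ell_1$ penalty with $\gamma=\theta a$ achieves, in probability,
$$\|b_\star-(1-\theta)c\|^2+\|\Phi b_\star-(1-\theta)x\|^2=o(d).$$
- Suppose that $R>P/2$. Then the conclusions of Theorem 11 hold. In addition, the events that a small program has a minimizer with $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c)$ and $\|b_\star-c\|_\infty\le(1-\delta)a$ are negligible.

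*Proof:* Appendix II proves the first claim.

For the second, generate $c$ by drawing a uniform partition into sections, a random sign for every atom, and then one atom from each section. Given the partition and the signs, we are in model (1). The model is faint because $a^2/(2\log M)\to P/(2R)<1$.

Let $\Lambda=\operatorname{supp}(c)$. Since $m=o(d)$, we have $\|\Phi_\Lambda^T\Phi_\Lambda-I\|_{\rm op}=o(1)$ and $\|\Phi_\Lambda^T\nu\|=o(\sqrt d)$ in probability. A minimizer with the stated properties would therefore satisfy $\|\Phi b_\star\|\le3\sqrt d$ and
$$\langle\Phi b_\star,x-Ps\rangle=\sigma^2\langle b_\star,c\rangle+o(d)\ge\delta P\sigma^2d+o(d).$$
Theorem 11 rules this out. ∎

The last claim excludes the kind of guarantee given in [1, Theorem 8]. In regression terms, the threshold is
$$d=2\,(1+1/\mathrm{SNR})\,m\log(N/m).$$

### C. Example: The Gaussian Channel

Return to (1), with arbitrary magnitudes and covariances subject to (2). Call the model *decodable* if some decoder, of any complexity, errs in $o(m)$ sections on average.

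*Corollary 13:* Fix the SNR and $\delta>0$. There is a number $\Delta>0$ with the following property. Take any decodable model with $R\ge\mathsf C-\Delta$, and choose a small program for each dictionary. For all large $d$, with probability at least $1-\delta$, every minimizer satisfies
$$\|\Phi b_\star-x\|^2>(1-\delta)P\sigma^2d.$$

*Proof:* Let $S$ be a set of sections. Reveal the dictionary and the selections outside $S$. Fano's inequality and the Gaussian bound on entropy give
$$|S|\log M-o(d)\le\mathsf Cd+\tfrac12\log\det\Big(\sigma^2I+\sum\nolimits_{\ell\in S}a_\ell^2\Sigma_\ell\Big).\tag{8}$$
Since $\operatorname{tr}\Gamma=d$, it follows that $R\le\mathsf C$.

Suppose that no $\Delta$ works. For each $\Delta=1/n$, take a failing instance of sufficiently large dimension from a counterexample. These instances form a decodable model that satisfies (2) with $R=\mathsf C$. To contradict Theorem 11, it suffices to show that every such model is white and faint.

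With $S$ equal to all sections, (8) gives $\log\det\Gamma\ge-o(d)$. The eigenvalues of $\Gamma$ thus satisfy $\sum_i(\lambda_i-1-\log\lambda_i)=o(d)$. This forces $\sum_i|\lambda_i-1|=o(d)$, so the model is white.

Now let $S$ omit the sections counted by $\pi=\pi(\varepsilon)$. These sections carry rate at most $\pi/(2(1-\varepsilon)^2)$. The determinant in (8) is at most $(1-\pi)^d$. Hence
$$\pi+\pi^2/2\le-\log(1-\pi)\le\pi/(1-\varepsilon)^2+o(1).$$
We conclude that $\limsup\pi(\varepsilon)=O(\varepsilon)$, so the model is faint. ∎

### D. Example: Greedy Pursuit

Consider the following form of matching pursuit, which simplifies the successive decoder of [4]. Divide the sections into consecutive groups, and start with the residual $s$. In each section of the current group, select the atom that has the largest inner product with the residual. Subtract the selected atoms with their known magnitudes, and continue to the next group. The total work is $O(Nd)$.

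*Corollary 14:* Let the dictionary be isotropic, and fix $R\in(P/2,\mathsf C)$. There are magnitudes for which both of the following statements hold.

- With probability tending to one, the greedy algorithm errs in $o(m)$ sections and estimates $x$ with squared error $o(d)$.
- The conclusions of Theorem 11 apply to all small programs.

*Proof:* Appendix II constructs faint magnitudes for which the first statement holds. ∎

### E. Proof of Theorem 11

The fitted signal is a subgradient of the optimal value. If it were correlated with $x-Ps$, then a slight increase in the signal strength would raise that value. Corollary 10 forbids such an increase.

*Proof:* First, we replace $s$ with a quiet vector. Let $t_\ell=\min(a_\ell,\sqrt{2\log M})$, and let $G$ be the matrix function $\min(1,\Gamma^{-1/2})$. The vector $s_0=G(\sum t_\ell\varphi_\ell+\nu)$ has covariance at most $I$.

Whiteness gives $\mathbb E\|s-Gs\|^2=o(d)$, and faintness gives $\sum(a_\ell-t_\ell)^2=o(d)$. Thus $\mathbb E\|s-s_0\|^2=o(d)$, and so $\mathbb E\|s_0\|^2=d-o(d)$. Add independent Gaussian noise to $s_0$ to bring its covariance up to $I$. The result is a quiet vector $y$ with $\mathbb E\|y-s\|^2=o(d)$.

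Next, we strengthen the signal. Fix a small $\varepsilon>0$, and define
$$x_1=G\sum\nolimits_{a_\ell\le(1-\varepsilon)\sqrt{2\log M}}a_\ell\varphi_\ell.$$
Its covariance $\Gamma_1$ lies between $0$ and $I$. Whiteness and the definition of $\pi$ imply
$$\mathbb E\|x-x_1\|^2\le\pi(\varepsilon)d+o(d),\qquad\|\Gamma_1-PI\|^2\le\|\Gamma_1-PI\|_{\rm tr}\le\pi(\varepsilon)d+o(d).\tag{9}$$
Since $(1+\varepsilon)(1-\varepsilon)\le1$, the vector
$$y'=\big(I+(2\varepsilon+\varepsilon^2)\Gamma_1\big)^{-1/2}(y+\varepsilon x_1)$$
is also quiet. A Taylor expansion yields
$$\|y'-y-\varepsilon(x_1-\Gamma_1y)\|\le C\varepsilon^2(\|y\|+\|x_1\|).$$
Combine this estimate with (9). The random variable
$$Y=\big\|x-Ps-\varepsilon^{-1}(y'-y)\big\|+2\varepsilon^{-1}\|y-s\|$$
satisfies $\mathbb EY^2\le C(\varepsilon^2+\pi(\varepsilon))d+o(d)$. It does not depend on the program.

Given a small program, form
$$\mathcal K=\{(\Phi b,q):\ q\ge F(b),\ \|\Phi b\|\le D\sqrt d\},$$
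and define $h$ as in Corollary 10. Suppose that a minimizer has $\|\Phi b_\star\|\le D\sqrt d$. Then $h$ is finite at $s$, and hence everywhere, and $\Phi b_\star$ is a subgradient of $h$ at $s$. The subgradient inequality and the Lipschitz bound give
$$\langle\Phi b_\star,y'-y\rangle\le h(y')-h(y)+2D\sqrt d\,\|y-s\|.$$
Consequently,
$$\langle\Phi b_\star,x-Ps\rangle\le\varepsilon^{-1}\big(h(y')-h(y)\big)+D\sqrt d\,Y.$$

Apply Corollary 10 to $y$ and to $y'$. Outside negligible events, the first term is less than $\delta d/2$. The second term exceeds $\delta d/2$ with probability at most $CD^2\delta^{-2}(\varepsilon^2+\pi(\varepsilon))+o(1)$. Let $d\to\infty$ and then $\varepsilon\downarrow0$ to obtain the first claim.

For the second claim, put $\xi=x-Ps=\sigma^2x-P\nu$. By whiteness, the following relations hold in probability:
$$\|x\|^2=Pd+o(d),\qquad\langle x,\xi\rangle=P\sigma^2d+o(d),\qquad\|\xi\|^2=P\sigma^2d+o(d).$$
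A fitted signal with norm above $3\sqrt d$ has squared error above $d$. For the others, apply the first claim to the inequality
$$\|x-\Phi b_\star\|\ge\frac{\langle x,\xi\rangle-\langle\Phi b_\star,\xi\rangle}{\|\xi\|}.\qquad∎$$

## VI. Discussion

### A. Comparison with Related Work

Thresholds of the form $2m\log N$ were found for the lasso by Wainwright [12] and for correlation thresholding by Fletcher, Rangan, and Goyal [13]. The positive halves of Corollaries 12 and 14 are variants of known results. Our contribution is the converse.

Celentano and Montanari [14] proved that convex penalties can fall short of message passing. They consider symmetric penalties that do not depend on the dictionary, with $N$ proportional to $d$. Zhang, Wainwright, and Jordan [15] treated separable penalties on a worst-case dictionary, and they raised the question of stronger relaxations. Once the penalty may depend on $\Phi$, it can encode exhaustive search, so a lower bound must involve the size of the program.

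Overlap gaps [16] and low-degree bounds [11] suggest that sparse regression with equal magnitudes is hard for all efficient algorithms in part of our range. Hardness cannot explain Corollaries 13 and 14, because these include codes that are easy to decode. Two earlier results have a similar flavor. Spatial coupling does not help the standard linear programming decoder [17], and the robustness of semidefinite programs can keep them from a statistical threshold [18]. Robustness is also at work here: greedy pursuit gets started from a vanishing fraction of strong atoms, and a small convex program cannot make use of them.

The link between general semidefinite programs and low-degree squares is due to Lee, Raghavendra, and Steurer [19]. Hopkins et al. [20] connected sums of squares with low-degree tests for planted problems. Exponential size bounds for combinatorial problems have recently appeared in [21]–[23].

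In particular, [23] shows that a positive semidefinite function on the Boolean cube is close, after noise, to a positive semidefinite polynomial of low degree. Theorem 6 is a Gaussian counterpart, and both proofs end by squaring a polynomial approximation of a smoothed factor. We claim no priority for this principle. We have included a proof because we need arbitrarily weak noise and an $L^4$ estimate. The doubling schedule resembles the restart method of [24].

### B. Limitations and Extensions

*1) Further Processing:* Our theorems concern the minimizer and its fitted signal. They do not cover arbitrary rounding, or a sequence of programs chosen adaptively. Some such restriction is necessary. Unpenalized least squares can return $\Phi b_\star=s$, after which one could run the greedy algorithm. Programs that place $s$ in the constraints are also outside the framework.

*2) Other Dictionaries:* Some condition on the spread of the atoms is needed. If each section occupies its own block of coordinates, then a linear program of size $N$ decodes the blocks separately and reaches capacity. We have not treated deterministic incoherent dictionaries, for which Lemma 9 would need a different proof.

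*3) Dense Signals:* Assumption (2) excludes bounded and polylogarithmic ratios $N/m$. This includes the case where $m$ is exactly proportional to $d$, which [1] singles out. The restriction comes chiefly from the factor $\log^3k$ in Theorem 6.

### C. Conclusions

For sparse signals of equal magnitude in an isotropic Gaussian dictionary, the $\ell_1$ penalty already attains the best rate available to any relaxation short of nearly exponential size. Iterative decoders can exploit power allocation to reach capacity, and these relaxations cannot.

## Appendix I: Proofs of the Background Results

*Proof of Proposition 1:* Restrict to the smallest face of the semidefinite cone that contains all feasible $Z$. The description of $A$ is then strictly feasible. By conic duality, an affine function $f$ is nonnegative on $A$ exactly when some $U\succeq0$ satisfies
$$f(y)=\operatorname{tr}\big(U(Z\oplus1)\big)\qquad\text{for all }(y,Z)\in\mathcal L.$$
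This condition is linear in $(f,U)$, which proves the first claim.

For the second claim, choose a feasible $Z(y)$ semialgebraically, and put $V(y)=Z(y)\oplus1$. Let $U_v$ represent $h_A(v)-\langle v,\cdot\rangle$. All the products $\operatorname{tr}(U_vV(y))$ lie in $[0,2\Delta]$.

Compress the matrices to the span of the ranges of the $U_v$. Some finite sum of the $U_v$ is now positive definite, so the $V(y)$ are bounded. Compress again to the span of the ranges of the $V(y)$. Neither step changes the products.

Let $V_\star$ maximize the determinant on the closed convex hull of the $V(y)$. After a congruence, and the inverse congruence on the $U_v$, we may assume that $V_\star=I$. First-order optimality gives $\operatorname{tr}V(y)\le r+1$. Also, $\operatorname{tr}U_v=\operatorname{tr}(U_vV_\star)\le2\Delta$. Rescale by $r+1$. ∎

*Proof of Proposition 2:* Let $\phi(z)$ be the distance, in the operator norm on $L^q$, from $T_z$ to the span of $\Pi_0,\dots,\Pi_K$.

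Stein's theorem on symmetric Markov semigroups [25, Ch. III] states that $T_z$ extends analytically, as a contraction on $L^q$, to the sector $|\arg z|<\pi/q$. Thus $\log\phi$ is subharmonic and nonpositive there.

Hypercontractivity [9] gives $\|\Pi_n\|_{L^q\to L^q}\le(q-1)^{n/2}\le e^n$. Hence $\phi(z)\le\sum_{n>K}e^{-n}\le e^{-K}$ when $\operatorname{Re}z=2$.

Apply the two-constants theorem in the triangle $\{|\arg z|<\pi/9,\ \operatorname{Re}z<2\}$. It gives $\phi(\eta)\le e^{-\omega K}$, where $\omega>0$ is the harmonic measure of the vertical side as seen from $\eta$.

Take the real parts of the optimal coefficients. By Gaussian averaging, an operator on real $L^q$ extends to Hilbert-valued functions with the same norm. ∎

## Appendix II: Details of the Positive Results

All bounds on random quantities in this appendix hold in probability.

### A. The $\ell_1$ Penalty

Put $\Lambda=\operatorname{supp}(c)$ and $t=\sqrt{2\log M}$. The choice of $\theta$ ensures that $\gamma/t$ tends to a limit above one.

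The vector $(1-\theta)c$ has residual $\rho=\theta x+\nu$, and $\|\rho\|^2\le d$ with probability tending to one. The atoms outside $\Lambda$ are independent of $\rho$, and $Ne^{-t^2/2}=m$. Second moment calculations give
$$\sum\nolimits_{\omega\notin\Lambda}\big(|(\Phi^T\rho)_\omega|-t\big)_+^2=O(m),\qquad\|\Phi_\Lambda^T\rho-\theta c_\Lambda\|^2=O(m).$$

Write $e=b_\star-(1-\theta)c$. Compare the objective values at $b_\star$ and $(1-\theta)c$ to obtain
$$\tfrac12\|\Phi e\|^2+(\gamma-t)\|e_{\Lambda^c}\|_1\le O(\sqrt m)\,\|e\|.\tag{10}$$
With probability as close to one as we like, $e$ therefore lies in a cone $\{v:t\|v_{\Lambda^c}\|_1\le L\sqrt m\,\|v\|\}$, where $L$ is a constant.

For a unit vector $v$ in this cone and a standard Gaussian $g\in\mathbb R^N$,
$$\langle g,v\rangle\le\|g_\Lambda\|+\|(|g|-t)_+\|+L\sqrt m.$$
The Gaussian width of the cone is thus $O(\sqrt m)=o(\sqrt d)$. Gordon's theorem [26] states that, on a cone of width $o(\sqrt d)$, we have $\|\Phi v\|\ge(1-o(1))\|v\|$. Now (10) shows that $\|e\|^2$ and $\|\Phi e\|^2$ are $O(m)=o(d)$.

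### B. The Greedy Algorithm

Take $a_\ell^2$ proportional to $e^{-\lambda\ell/m}$. The power constraint gives
$$a_\ell^2=(\beta+o(1))\,e^{-\lambda\ell/m}\,2\log M,\qquad\beta=\beta(\lambda)=\frac P{2R}\cdot\frac\lambda{1-e^{-\lambda}}.$$
The function $\beta$ increases. We have $\beta(0+)<1$ because $R>P/2$, and $\beta(2R)>1$ because $R<\mathsf C$. Hence $\beta(\lambda_0)=1$ for some $\lambda_0\in(0,2R)$.

Fix $\lambda\in(\lambda_0,2R)$, and use $L$ nearly equal groups, where $\beta e^{-\lambda/L}>1$. Consider the group that begins after a fraction $u$ of the sections. If the earlier selections were all correct, the residual $\rho$ would satisfy
$$\|\rho\|^2/d=1-\tfrac{2R\beta}\lambda(1-e^{-\lambda u})+o(1)\le e^{-\lambda u}+o(1).$$

In each section of the group, the correct atom has inner product $a_\ell+O(1)$ with $\rho$. The incorrect atoms are independent of $\rho$, so their largest inner product is at most $(1+o(1))e^{-\lambda u/2}\sqrt{2\log M}$. In all but $o(m)$ sections, the correct atom therefore wins by a margin of order $\sqrt{\log M}$.

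It remains to account for earlier errors. Gaussian concentration and a union bound show that every set of $2m$ atoms has operator norm $O(1)$. Suppose that the earlier groups contain $o(m)$ errors. Then the actual residual differs from $\rho$ by a vector $e$ with $\|e\|^2=o(m\log M)=o(d)$.

The same operator norm bound shows that only $o(m)$ atoms have an inner product with $e$ as large as half the margin. The current group thus contains $o(m)$ errors. By induction over the $L$ groups, the algorithm makes $o(m)$ errors and has squared error $o(d)$.

Finally, let $\lambda\downarrow\lambda_0$ so slowly with $d$ that these conclusions persist. The resulting magnitudes satisfy $a_\ell^2=(1+o(1))e^{-\lambda_0\ell/m}\,2\log M$ uniformly in $\ell$, so they are faint.
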